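# Guarantees for Subsampled Bayesian Coresets via Explicit Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian coreset replaces a log-likelihood with $N$ terms by a weighted sum of $M$ of them. Naik, Rousseau and Campbell showed that, in smooth strongly log-concave models, a uniform subsample of logarithmic size can be weighted so that its posterior approaches the full posterior in KL divergence. Their proof is long, and relies on a sphere-covering theorem and an integral representation of the divergence. This note gives a short proof that needs neither. It writes down suitable weights in closed form and bounds both posteriors by one Gaussian envelope. The proof works whenever $M\to\infty$, and gives the rate $1/N$ when the local approximation error is cubic. It assumes a weaker form of an integrability condition that the original proof uses without stating, and an example shows that the theorem is false if this condition is dropped. The companion theorem on exact coresets also receives a short proof, with its $\log N$ factor removed.

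## 1 Introduction

Sampling from a posterior distribution is expensive when every evaluation of the likelihood reads a large dataset. Bayesian coresets [1] reduce this cost by keeping a few data points and giving them weights. Their quality is commonly measured by the KL divergence from the coreset posterior to the full one [2].

The simplest way to choose the points is uniformly at random [3, 4, 5]. The main guarantee of Naik, Rousseau and Campbell [3, Theorem 4.2] says that nothing is lost asymptotically by doing so. For smooth strongly log-concave models in dimension $D$, the best weights on $M\gtrsim D(\log N+1)$ random points achieve a divergence that tends to zero. Their proof obtains weights from a covering of the sphere, expresses the divergence as an integral along a path of posteriors, and estimates that integral with the help of five auxiliary parameters. We know of no other proof of this theorem. Campbell [6, Section 6] later treated a much wider class of models, obtaining a bounded divergence under subexponentiality and alignment conditions that must be checked model by model.

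This note proves the guarantee using the law of large numbers, the inequalities of Jensen and Markov, and dominated convergence (Theorem 4.2). We keep the central idea of [3], which is to match a finite-dimensional part of the log-likelihood together with a bound on the remainder. Two observations then replace most of the work. First, matching weights solve a linear system, and with the right normalization their positivity is immediate. Second, on the scale $N^{-1/2}$, all posteriors with matching weights lie under a common Gaussian envelope. The divergence is therefore controlled by a single integral that does not involve the weights. A separate argument covers the exact case [3, Theorem 4.1]. The convergence of the optimizer in [3] is a different question and is not considered here.

The tools have precedents. The weights are calibration weights from survey sampling [7], in the instrument form of [8]. Positive exact weights on random nodes are also studied in quadrature [9, 10, 11], and the matrix we invert has the form used to define the Lewis basis in [11]. Rescaling and dominating is a standard device for concave log-likelihoods [12]. For the exact case, Hayakawa, Lyons and Oberhauser [13] already used a nearest-point argument to show that $O(d/\alpha)$ random points in $\mathbb R^d$ capture a fixed point of halfspace depth $\alpha$. We combine that idea with the block argument for stable compression schemes of Bousquet, Hanneke, Moran and Zhivotovskiy [14]. No result from these papers is used as a black box.

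## 2 Bayesian coresets

Let $X,X_1,X_2,\dots$ be i.i.d., let $f(x,\theta)$ be a measurable real-valued potential, and let $\pi_0$ be a prior density on $\Theta$. Write $f_n=f(X_n,\cdot)$ and $\bar f=\mathbb E f_1$. For $w\in\mathbb R^N_{\ge0}$, define

$$
\pi_w(\theta)\propto\exp\Big(\sum_{n=1}^N w_nf_n(\theta)\Big)\pi_0(\theta).
$$

The full posterior is $\pi=\pi_{\mathbf 1}$, where $\mathbf 1=(1,\dots,1)$.

Except in Theorem 4.1, we take $\Theta\subseteq\mathbb R^D$ and assume that $\bar f$ has a unique maximizer $\theta_0$. Translating $\theta$ and subtracting $f(x,\theta_0)$ from $f$ changes no divergence, so we normalize

$$
\theta_0=0,\qquad f(x,0)=0 .
$$

As in [3], the potential splits as $f=f^{(1)}+f^{(2)}$. The functions $f^{(1)}(x,\cdot)$ lie in a finite-dimensional space $S_1$. On a ball $B=\{\|\theta\|<\epsilon_0\}\subseteq\Theta$, the remainder satisfies

$$
|f^{(2)}(x,\theta)|\le R(x)\,r(\|\theta\|)\,\|\theta\|^2,\qquad r(\epsilon)\to r(0):=0\ \text{ as }\epsilon\to0. \tag{1}
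$$

The typical choice of $f^{(1)}$ is the second-order Taylor polynomial of $f$.

## 3 Construction via subsampling and calibration

### 3.1 Uniform subsampling

Because the data are i.i.d., a uniform subsample of size $M\le N$ may be taken to be the first $M$ points. The admissible weights are

$$
\mathcal W_N=\Big\{w\in\mathbb R^N_{\ge0}:\ \sum_n w_n=N,\quad w_n=0\text{ for }n>M\Big\}.
$$

### 3.2 Calibrated weights

Evaluation at a point of $B$ is a linear functional on $S_1$. Choose $\theta_1,\dots,\theta_k\in B$, with $k\le\dim S_1$, whose evaluations span all of these functionals. Set

$$
Y_n=\big(1,\ R(X_n),\ f^{(1)}_n(\theta_1),\dots,f^{(1)}_n(\theta_k)\big)^T .
$$

Call $w\in\mathbb R^N_{\ge0}$ *calibrated* if $\sum_n w_nY_n=\sum_nY_n$, and let $\mathcal C$ be the set of calibrated vectors. Then $\mathbf 1\in\mathcal C$, and every $w\in\mathcal C$ satisfies

$$
\sum_n w_n=N,\qquad \sum_n w_nR(X_n)=\sum_nR(X_n),\qquad \sum_n w_nf_n^{(1)}=\sum_nf_n^{(1)}\ \text{ on }B. \tag{2}
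$$

Write $\bar Y_j=j^{-1}\sum_{n\le j}Y_n$. Our weights vanish for $m>M$, and for $m\le M$ they are

$$
\hat w_m=\frac NM\Big(1+\frac{\lambda^TY_m}{\|Y_m\|}\Big),\qquad
\lambda=A_M^{-1}(\bar Y_N-\bar Y_M),\qquad
A_M=\frac1M\sum_{m\le M}\frac{Y_mY_m^T}{\|Y_m\|}. \tag{3}
$$

The inverse is taken on $\mathcal Y$, the smallest linear subspace that contains $Y_1$ almost surely. Dividing by $\|Y_m\|$ makes all the weights nonnegative as soon as $\|\lambda\|\le1$, however large individual data points are. The weights depend on the unknown $\theta_0$, so their role is to bound the optimum.

## 4 Theoretical analysis

This section states the two guarantees, numbered as in [3]. Appendix A lists and discusses the conditions, and Appendix B contains the proofs. The two proofs are independent.

### 4.1 Exact coresets

**Theorem 4.1.** *Suppose that the functions $f(x,\cdot)$ span a space $S_0$ of dimension $d$ that embeds in $L^2(\mu)$ for some measure $\mu$. Let $r_\mu^2=\mathbb E\|f_1-\bar f\|^2_{L^2(\mu)}<\infty$. Fix $\delta>0$ and suppose that*

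$$
J=\inf_{a\in S_0,\ \|a\|=1}\Pr\Big(\langle a,f_1-\bar f\rangle_{L^2(\mu)}>\frac{2r_\mu}{\sqrt{N\delta}}\Big)>0 .
$$

*If $16d/J\le M\le N$, then with probability at least $1-\delta-e^{-MJ/4}$,*

$$
\min_{w\in\mathcal W_N}\mathrm{KL}(\pi_w\|\pi)=0 .
$$

The requirement in [3] is $M\ge(2d/J)(\log(4N\delta/J)+C_1)$ for a universal constant $C_1$. Chebyshev's inequality gives $J\le N\delta/4$, so the logarithm is at least $\log16>2$. Theorem 4.1 therefore implies the original statement with $C_1=6$.

### 4.2 Asymptotically exact coresets

Conditions A1–A4 are those of [3]: strong concavity, the remainder bound (1), local bounds on the mean and variance of the potential, and bounds on the prior. Condition A5 limits the growth of that variance far from $\theta_0$. The proof in [3] needs a stronger form of A5, and without A5 the theorem is false (Proposition A.1).

**Theorem 4.2.** *Assume A1–A5, and let $N\to\infty$ with $M\le N$ and $M\to\infty$. With probability tending to one, $\hat w$ is well defined and belongs to $\mathcal W_N$, and*

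$$
\min_{w\in\mathcal W_N}\mathrm{KL}(\pi_w\|\pi)\le \mathrm{KL}(\pi_{\hat w}\|\pi)=o_P(1).
$$

*If $r(\epsilon)=O(\epsilon)$, then $o_P(1)$ can be replaced by $O_P(1/N)$.*

A sequence is $o_P(1)$ exactly when it is bounded by some deterministic $o(1)$ sequence with probability $1-o(1)$. Taking $M\gtrsim D(\log N+1)$ thus gives the conclusion of [3, Theorem 4.2]. The rate $1/N$ improves on the rate $N^{-1/2}$ noted there. Appendix B.3 treats growing dimension, and shows that A1–A4 alone give convergence in total variation.

## 5 Conclusion

The guarantee for uniformly subsampled coresets follows from two facts: a growing subsample can be calibrated by a small linear correction of its weights, and every calibrated posterior is close to the full one. In a fixed model, neither fact requires $M$ to grow like $\log N$. Strong concavity enters only through the Gaussian envelope, so finding another envelope is a natural route to wider classes of models.

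## Appendix A. Theoretical analysis

### A.1 Conditions for Theorem 4.2

We use the normalization and the splitting of Section 2, and write $\sigma^2(\theta)=\operatorname{Var}f(X,\theta)$. The constants $\epsilon_0,L_0,L_1,L_2$ are positive.

- **A1.** Each $f(x,\cdot)$ is differentiable and strongly concave. With the convention of [3] for the constant, $f(x,\theta)\le\nabla f(x,0)^T\theta-L_0\|\theta\|^2$ on $\Theta$.
- **A2.** The bound (1) holds on $B$, with $R$ positive, $r$ increasing, $\mathbb ER(X)^2<\infty$ and $4r(\epsilon_0)(\mathbb ER(X)+1)\le L_0$.
- **A3.** On $B$, we have $0\le-\bar f(\theta)\le L_1\|\theta\|^2$ and $\sigma^2(\theta)\le L_2\|\theta\|^2$.
- **A4.** The prior satisfies $\pi_{\min}:=\inf_B\pi_0>0$ and $\pi_{\max}:=\sup_\Theta\pi_0<\infty$.
- **A5.** For some $c\ge0$, we have $V:=\int_\Theta\sigma^2(\theta)e^{-c\|\theta\|^2}\pi_0(\theta)\,d\theta<\infty$.

### A.2 The integrability condition

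The final bound in [3, Appendix B.2] contains the factor $\int\sigma^2\pi_0$, written there as $\int_\Theta\mathbb E_p(\Delta_1-\bar\Delta)^2(\theta)\pi_0(\theta)\,d\theta$. That proof therefore requires A5 with $c=0$. Allowing $c>0$ is strictly weaker: it admits, for example, the Gaussian location model with a Cauchy prior. The condition cannot simply be omitted.

**Proposition A.1.** *There is a model satisfying A1–A4 in which, with probability at least $1-M/N$, every $w\in\mathcal W_N$ has $\mathrm{KL}(\pi_w\|\pi)=\infty$.*

*Proof.* Let $G(t)=\sum_{j\ge1}\beta_j(t-j)_+^4$ with $\beta_j=\exp(G(j)^2)$. This is a valid recursion, because $G(j)$ involves only $\beta_1,\dots,\beta_{j-1}$. The function $G$ is $C^3$, convex, nondecreasing, and zero on $(-\infty,1]$. For $t\ge0$, choosing an integer $j\ge1$ with $j-1\le t\le j$ gives

$$
G(t+2)\ge G(j+1)\ge\beta_j\ge\exp(G(t)^2).
$$

Take $\Theta=\mathbb R$, a standard normal prior, $X$ uniform on $[1,2]$, and $f(x,\theta)=-\theta^2-G(x\theta)$. Conditions A1–A4 hold with $\epsilon_0=1/2$, $f^{(1)}=-\theta^2$, $R=1$, $r(\epsilon)=\epsilon/4$ and $L_0=L_1=L_2=1$.

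With probability $1-M/N$, the maximum $a=\max_{n\le N}X_n$ exceeds $b=\max_{m\le M}X_m$. On this event, fix $w\in\mathcal W_N$ and put $g=G(b\theta)$. For large positive $\theta$ we have $g\ge\theta^2$ and $a\theta\ge b\theta+2$. Hence, for some $\kappa,\kappa'>0$ independent of $\theta$,

$$
\pi_w(\theta)\ge\kappa e^{-(2N+1)g},\qquad \log\frac{\pi_w(\theta)}{\pi(\theta)}\ge e^{g^2}-Ng-\kappa' .
$$

The product tends to infinity as $\theta\to+\infty$, so the divergence is infinite. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 4.1

*Roadmap.*

1. Reduce the theorem to placing an independent point $y$ in a random convex hull.
2. If $y$ is outside the hull, then $d$ sample points determine a halfspace that all the others miss.
3. Take a union bound over blocks of points.

*Proof.* Put $\xi_n=f_n-\bar f$ and $t=2r_\mu/\sqrt{N\delta}$. We use only that the $\xi_n$ are i.i.d. centred vectors in a $d$-dimensional Euclidean space, with $\mathbb E\|\xi_1\|^2=r_\mu^2$. Comparing the directions $a$ and $-a$ shows that $J\le1/2$.

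**Step 1.** Let $b=\lfloor 3M/(8d)\rfloor$ and $m=2db\le3M/4$. Define

$$
K=\operatorname{conv}\{\xi_1,\dots,\xi_m\},\qquad y=\frac1{N-m}\sum_{n>m}\xi_n .
$$

Suppose that $y=\sum_{i\le m}v_i\xi_i$ is a convex combination. Then the weights $w_i=1+(N-m)v_i$ for $i\le m$, and zero otherwise, lie in $\mathcal W_N$ and satisfy $\sum_nw_nf_n=\sum_nf_n$. So it suffices to show that $y\in K$ with the stated probability.

By Chebyshev's inequality, $\Pr(\|y\|>t)\le N\delta/(4(N-m))\le\delta$. Since $y$ is independent of $\xi_1,\dots,\xi_m$, we may now condition on a value of $y$ with $\|y\|\le t$.

**Step 2.** Suppose that $y\notin K$. Let $z$ be the point of $K$ nearest to $y$, and let $a=(y-z)/\|y-z\|$. Then

$$
\langle a,\xi_i\rangle\le\langle a,z\rangle<\langle a,y\rangle\le t\qquad\text{for all }i\le m .
$$

Thus $z$ is a convex combination of those $\xi_i$ that lie on the hyperplane $\langle a,\cdot\rangle=\langle a,z\rangle$. By Carathéodory's theorem in dimension $d-1$, at most $d$ of them are needed.

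**Step 3.** Split $\{1,\dots,m\}$ into $2d$ fixed blocks of size $b$. If $y\notin K$, then by Step 2 the hull of some $d$ blocks contains $z$. Computing the nearest point and its direction from these blocks alone gives the same $z$ and $a$.

For any fixed choice of $d$ blocks whose hull misses $y$, the resulting direction $a$ depends only on those blocks and $y$. Given these, the other $db$ points all satisfy $\langle a,\xi_i\rangle\le t$ with probability at most $(1-J)^{db}$. Therefore

$$
\Pr(y\notin K\mid y)\le\binom{2d}{d}(1-J)^{db}\le\exp\Big(d\log4+dJ-\frac{3MJ}8\Big)\le e^{-MJ/4},
$$

because $d\log4+dJ\le2d\le MJ/8$. ∎

### B.2 Proof of Theorem 4.2

*Roadmap.*

1. Check that the weights (3) are calibrated.
2. Bound the log-likelihood error of all calibrated weights by one function $H$.
3. Bound all calibrated posteriors by one Gaussian envelope.
4. Bound the divergence by the integral of $H^2$ against this envelope.

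*Proof.* **Step 1: the weights.** Since $f^{(1)}=f-f^{(2)}$, conditions A2 and A3 make $Y_1$ square integrable. By the law of large numbers, almost surely

$$
\bar Y_N-\bar Y_M\to0,\qquad A_M\to A=\mathbb E\big[Y_1Y_1^T/\|Y_1\|\big].
$$

For nonzero $a\in\mathcal Y$, the minimality of $\mathcal Y$ gives $a^TAa=\mathbb E[(a^TY_1)^2/\|Y_1\|]>0$. So $\lambda$ is eventually well defined and tends to zero, and $\hat w\ge0$ eventually. Moreover,

$$
\sum_m\hat w_mY_m=N(\bar Y_M+A_M\lambda)=N\bar Y_N .
$$

Hence $\hat w\in\mathcal C\cap\mathcal W_N$ with probability tending to one. The remaining steps bound the divergence uniformly over $\mathcal C$.

**Step 2: the log-likelihood error.** Assume that $N>\max(D/\epsilon_0^2,\ 2c/L_0)$. Throughout, write $\theta=u/\sqrt N$. This change of variables preserves the divergence, and integrals in $u$ run over $\sqrt N\,\Theta$. For $w\in\mathcal C$, put

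$$
\ell_w(u)=\sum_nw_nf_n(\theta),\qquad \ell=\ell_{\mathbf 1},\qquad h=\ell_w-\ell,\qquad Z_w=\int e^{\ell_w(u)}\pi_0(\theta)\,du .
$$

By (2), we have $h=\sum_n(w_n-1)f_n^{(2)}(\theta)$ when $\theta\in B$, and $h=\sum_n(w_n-1)(f_n-\bar f)(\theta)$ everywhere. In the first expression, use $|w_n-1|\le w_n+1$, then (1) and (2). In the second, use $|w_n-1|\le N$. This gives

$$
|h(u)|\le H(u):=
\begin{cases}
\dfrac2N\sum_nR(X_n)\; r(\|\theta\|)\,\|u\|^2, & \theta\in B,\\[2mm]
N\sum_n|f_n(\theta)-\bar f(\theta)|, & \theta\notin B.
\end{cases}
$$

The function $H$ does not depend on $w$. By the triangle inequality in $L^2$,

$$
\mathbb EH(u)^2\le
\begin{cases}
4\,\mathbb ER(X)^2\; r(\|\theta\|)^2\,\|u\|^4, & \theta\in B,\\
N^4\sigma^2(\theta), & \theta\notin B.
\end{cases} \tag{4}
$$

**Step 3: the envelope.** Let $U=|\ell|+H$, so that $|\ell_w|\le U$ for all $w\in\mathcal C$. With $s=\nabla\ell_w(0)$, condition A1 and $\sum_nw_n=N$ give

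$$
\ell_w(u)\le s^Tu-L_0\|u\|^2\le\frac{\|s\|^2}{2L_0}-\frac{L_0}2\|u\|^2 .
$$

At the coordinate vectors $u=\pm e_i$, the first inequality gives $\ell_w(e_i)\le s_i\le-\ell_w(-e_i)$. Hence $s_i^2\le U(e_i)^2+U(-e_i)^2$.

The cube $Q=[0,1]^D$ has volume one and lies in $\sqrt N B$. By Jensen's inequality,

$$
Z_w\ge\pi_{\min}\int_Qe^{-U}\,du\ge\pi_{\min}\exp\Big(-\int_QU\,du\Big).
$$

Combining these bounds, for all $w,w'\in\mathcal C$,

$$
\frac{e^{\ell_{w'}(u)}}{Z_w}\le\frac{e^T}{\pi_{\min}}\,e^{-L_0\|u\|^2/2},\qquad
T:=\sum_{i=1}^D\frac{U(e_i)^2+U(-e_i)^2}{2L_0}+\int_QU\,du . \tag{5}
$$

When $\theta\in B$, condition A3 gives

$$
\mathbb E\,\ell(u)^2=N\sigma^2(\theta)+N^2\bar f(\theta)^2\le L_2\|u\|^2+L_1^2\|u\|^4 .
$$

With (4), this yields $\mathbb EU(u)^2\le C(1+\|u\|^4)$ there, and so $\mathbb ET\le C'D$. The constants depend only on $L_0,L_1,L_2,r(\epsilon_0)$ and $\mathbb ER(X)^2$. By Markov's inequality $T=O_P(1)$, and hence $e^T=O_P(1)$.

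**Step 4: the divergence.** Define

$$
I=\int H(u)^2e^{-L_0\|u\|^2/2}\,\pi_0(\theta)\,du .
$$

Take expectations using (4). Where $\theta\notin B$, change variables back to $\theta$ and apply A5. The result is

$$
\mathbb EI\le4\pi_{\max}\mathbb ER(X)^2\int_{\sqrt NB}r\Big(\frac{\|u\|}{\sqrt N}\Big)^2\|u\|^4e^{-L_0\|u\|^2/2}\,du
\;+\;N^{4+D/2}e^{-(NL_0/2-c)\epsilon_0^2}\,V . \tag{6}
$$

The second term is exponentially small. The first tends to zero by dominated convergence, and is $O(1/N)$ if $r(\epsilon)=O(\epsilon)$. By Markov's inequality, $I=o_P(1)$, and $I=O_P(1/N)$ in the latter case.

Let $\mathbb E_w$ denote integration against $\pi_w$. Since $I<\infty$ almost surely, (5) shows that $\mathbb E_wh^2<\infty$. Apply $\log x\le x-1$, then Taylor's bound $e^{-h}-1+h\le\frac12h^2\max(1,e^{-h})$, and finally (5) with $w'=w$ and $w'=\mathbf 1$:

$$
\begin{aligned}
\mathrm{KL}(\pi_w\|\pi)&=\mathbb E_wh+\log\mathbb E_we^{-h}\ \le\ \mathbb E_w\big[e^{-h}-1+h\big]\\
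&\le\frac12\int h^2\,\frac{\max(e^{\ell_w},e^{\ell})}{Z_w}\,\pi_0(\theta)\,du\ \le\ \frac{e^T\,I}{2\pi_{\min}} .
\end{aligned} \tag{7}
$$

This holds for every $w\in\mathcal C$, and $e^T=O_P(1)$. Taking $w=\hat w$ proves both claims. ∎

### B.3 Two consequences of the proof

**Total variation without A5.** Step 1, the bounds of Step 2 on $B$, and Step 3 do not use A5. Since $|e^{\ell_w}-e^\ell|\le\min(1,|h|)\max(e^{\ell_w},e^\ell)$, the envelope (5) gives, for $w\in\mathcal C$,

$$
\|\pi_w-\pi\|_{L^1}\le\frac2{Z_w}\int|e^{\ell_w}-e^\ell|\,\pi_0(\theta)\,du
\le\frac{2\pi_{\max}e^T}{\pi_{\min}}\int\min(1,H)\,e^{-L_0\|u\|^2/2}\,du .
$$

By (4) and dominated convergence, the expectation of the last integral tends to zero. Thus A1–A4 and $M\to\infty$ already imply $\|\pi_{\hat w}-\pi\|_{L^1}=o_P(1)$.

**Growing dimension.** A remark in [3, Appendix A.1] allows $D=o(\log N)$ when $r(\epsilon)\asymp\epsilon$, without specifying how the other constants may vary. Here is a precise version. Let the model depend on $N$, with $\epsilon_0,L_0,L_1,L_2,c$ fixed. Suppose that $\mathbb ER(X)^2$ and $r(\epsilon)/\epsilon$ are uniformly bounded, and that $(\pi_{\max}+V)/\pi_{\min}\le e^{O(D)}$. We have $\mathbb ET=O(D)$ and

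$$
\int_{\mathbb R^D}\|u\|^6e^{-L_0\|u\|^2/2}\,du=\Big(\frac{2\pi}{L_0}\Big)^{D/2}\frac{D(D+2)(D+4)}{L_0^3}\le e^{O(D)} .
$$

So for $D=o(\log N)$, the bounds (6) and (7) give

$$
\sup_{w\in\mathcal C}\mathrm{KL}(\pi_w\|\pi)\le e^{O_P(D)}/N=o_P(1).
$$

To obtain calibrated weights in this regime, replace Step 1 by the argument of Appendix B.1. Apply it to $\xi_n=Y_n-\mathbb EY_1$ in the smallest subspace containing $\xi_1$ almost surely, which has dimension at most $k+1$. Suppose that the corresponding $J$ stays bounded away from zero for some sequence $\delta\to0$; the argument in [3] needs the analogous bound. Then $\mathcal C\cap\mathcal W_N$ is nonempty with probability tending to one, provided that $M\ge16(k+1)/J$ and $M\to\infty$. For the Taylor splitting, $k\le D(D+3)/2=o(D\log N)$, so $M\gtrsim D(\log N+1)$ suffices.
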